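# The Minimax Rate of Contextual Combinatorial Semi-bandits with General Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study contextual combinatorial semi-bandits (CCSB) with $A$ arms, actions of at most $m$ arms, horizon $T$, and a realizable class of $N$ reward functions. Qin and Zhang (2026) proved regret $O(\sqrt{mAT\log N})$ and conjectured that independent arm rewards permit a smaller rate. We determine the minimax regret up to universal constants, for all parameter values, with and without independence.

For arbitrary rewards, the rate is $\min\{mT,\sqrt{mAT\log(1+mN/A)}\}$. It is attained by a reduction to online regression that combines $A/m$ oracles, only one of which need be correct, at a constant-factor cost. Independence lowers the rate by a factor $\sqrt m$ when the horizon is long, but only by a logarithmic factor when $N\ge\sqrt{AT/m}$. On matroids, including $m$-sets, independence gives regret $O(\sqrt{AT\log N}+m\log N)$ at every horizon.

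## 1 Introduction

In the CCSB problem, a learner repeatedly sees a context, picks a feasible set of arms, and collects and observes the reward of each arm it picked. Slate recommendation and route selection are typical applications. Under general function approximation, the learner knows only that the mean reward function belongs to a class $\mathcal F$ of size at most $N$.

Write $K=A/m$. Qin and Zhang (2026) showed that their algorithm SquareCB.Comb has regret $O(\sqrt{mAT\log N})$, and proved a lower bound of order $\sqrt{mAT\log N/\log K}$. This leaves two questions. Which logarithmic factor is correct? And since their hard instance gives all arms of an action the same realized reward, is the problem easier with independent rewards, as they conjecture?

**Our contributions.** We measure dependence by a sub-Gaussian parameter $b\in[1,m]$. Every instance satisfies our condition with $b=m$, and independent rewards satisfy it with $b=1$. We prove that the minimax regret is within universal constant factors of

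$$
\rho=\min\Big\{mT,\ \sqrt{bAT\log(1+N/K)}+mH\Big\},\tag{1}
$$

where

$$
H=\min\Big\{N,\sqrt{\frac{KT\log N}{\Lambda}}\Big\},\qquad \Lambda=\log\Big(e+\frac{KT}{\log N}\Big).
$$

The square-root term in (1) is the cost of noise. The term $mH$ is a search cost that is present even for deterministic rewards. This answers both questions. We also extend the oracle theorem of Qin and Zhang from one regression oracle to a list of oracles, and show that on matroids the search cost no longer prevents a $\sqrt m$ improvement.

| Result | Rewards | Action set | Regret (capped at $mT$) |
|---|---|---|---|
| Qin and Zhang (2026) | arbitrary | general | $O(\sqrt{mAT\log N})$, $\Omega(\sqrt{mAT\log N/\log K})$ |
| Yin et al. (2026) | arbitrary | general | $O(\sqrt{AL^\star\log N}+A\log N)$ |
| Corollary 2, Theorem 5 | arbitrary | general | $\Theta(\sqrt{mAT\log(1+N/K)})$ |
| Theorems 1 and 5 | independent | general | $\Theta(\sqrt{AT\log(1+N/K)}+mH)$ |
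| Theorem 4 | independent | matroid | $O(\sqrt{AT\log N}+m\log N)$ |

*Table 1. Guarantees for a finite class. Here $L^\star\le mT$ is the loss of the optimal policy.*

## 2 Related Work

**CCSB with general function approximation.** SquareCB.Comb extends SquareCB (Foster and Rakhlin, 2020) in its log-barrier form (Foster et al., 2020). We reuse its barrier on arm marginals and the resulting coverage inequality. Yin et al. (2026) subsequently obtained the first-order bound in Table 1. It can be smaller than ours when $L^\star\ll mT$, but its worst case is still $\sqrt{mAT\log N}$, with the same $\sqrt{\log K}$ gap to the lower bound.

**Bandits with expert advice.** With $K$ arms and $N\ge2K$ experts, the minimax rate is $\sqrt{KT\log(N/K)}$. Kale (2014) proved the upper bound, and Chase et al. (2025) proved the lower bound using adaptively chosen advice. For $m=1$ our rate agrees with theirs. Our noisy lower bound borrows the idea of adapting the advice, with a different construction that also works at low noise.

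**Low noise and apple tasting.** Deterministic feedback can force regret $\sqrt T$. This goes back to apple tasting (Helmbold et al., 2000), and Jia et al. (2024) proved it for realizable contextual bandits. Levy et al. (2026) used such a construction for contextual MDPs, obtaining a factor of the form $\sqrt{\log N/\log T}$. Our deterministic lower bound adapts these constructions.

Jia et al. also give variance-dependent upper bounds, up to logarithmic factors, with an additive eluder-dimension term. In one regime we use their idea of playing an action on which surviving functions disagree.

**Combining learners.** Regret balancing discards learners that fall short of their promises (Pacchiano et al., 2020). Oesterheld et al. (2023) let hypotheses bid for control and charge them for overestimates. Our algorithm draws on both ideas. It adds exploration shared among all bidders and a penalty schedule that loses no logarithmic factor.

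## 3 Preliminaries

**Basic notations.** Logarithms are natural, and $\lesssim,\gtrsim,\asymp$ hide universal constants only. For $p\in\mathbb R_+^A$, let $\|u\|_p^2=\sum_ap(a)u(a)^2$. The positive part $u_+$ is taken coordinatewise.

**Interaction protocol.** The action set is $\mathcal S\subseteq\{0,1\}^A$, and we identify actions with sets of arms. Each action has at most $m\le A$ arms, and each arm lies in some action. Throughout, $A,N\ge2$.

In round $t$, the environment reveals a context $x_t$, which may depend on the past. The learner draws $s_t\in\mathcal S$ and observes the coordinates of $r_t\in[0,1]^A$ that belong to $s_t$. Let $\mathbb E_t$ denote expectation given the past and $x_t$. Given this information, $r_t$ is independent of the learner's draw. For a function $f$ from context–arm pairs to $[0,1]$, write $f_t=f(x_t,\cdot)$.

**Assumption 1 (Realizability).** The learner knows a class $\mathcal F$ containing a function $f^\star$ with $\mathbb E_tr_t=f^\star_t$ for all $t$.

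**Assumption 2 (Dependence level).** For a known $b\in[1,m]$, the noise $\xi_t=r_t-f_t^\star$ satisfies
$$\mathbb E_t\exp\langle u,\xi_t\rangle\le\exp(b\|u\|_2^2/8)$$
for every $u$ supported within an action.

By Hoeffding's lemma and Cauchy–Schwarz, Assumption 2 holds whenever the arms of each action split into conditionally independent groups of size at most $b$. In particular, **it is no restriction when $b=m$**. It implies that $\langle u,\xi_t\rangle\ge y>0$ has conditional probability at most $\exp(-2y^2/(b\|u\|_2^2))$.

With $s_t^\star\in\arg\max_{s\in\mathcal S}\langle f_t^\star,s\rangle$, the regret is
$$\mathrm{Regret}(T)=\sum_{t=1}^T\langle f_t^\star,s_t^\star-s_t\rangle.$$

**The two regimes of $H$.** Let $\phi(y)=y\log N/\log(e+y/\log N)$. Then $\phi$ is increasing, $\phi(y)/y$ is decreasing, and $\phi(N^2)\asymp N^2$. Since $H=\min\{N,\sqrt{\phi(KT)}\}$, it follows that

$$
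H\asymp N\ \text{ if }N^2\le KT,\qquad H\asymp\sqrt{KT\log N/\Lambda}\gtrsim\sqrt{KT}\ \text{ if }N^2\ge KT.\tag{2}
$$

It also follows that changing $m$, $K$ or $b$ by a constant factor changes $\rho$ by at most a constant factor.

## 4 Proposed Algorithm

Our algorithm, BidCB.Comb, runs $J\le T$ predictors on the same data. Each predictor bids its estimate of an action's reward, minus a penalty. One log-barrier program then selects a predictor and an action together. A predictor whose selected bids keep exceeding the realized rewards receives a larger penalty and is eventually retired.

Given parameters $\mathcal E>0$ and $Q\ge0$, set

$$
\tau=T/J,\qquad \ell=\log(e\tau),\qquad \sigma=\sqrt{m(\mathcal E+b)},\qquad \gamma=2\sqrt{AT/\mathcal E},\qquad \bar k=\lceil\log_2\ell\rceil,
$$

$$
\varepsilon_k=4^k\sigma/\sqrt\tau,\qquad c_k=2^{-k}\sigma\sqrt\tau+2^kQ,\qquad \theta_i=2(\sigma+Q)\log(ei\tau).
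$$

**Algorithm 1: BidCB.Comb.** Every predictor $j$ starts active, with level $k_j=0$ and debt $D_j=0$. In round $t$:

1. Obtain a prediction $U_t^j\in[0,1]^A$ from each active predictor. If none is active, play any action and end the round.
2. Form the bids $B_t(j,s)=\langle U_t^j,s\rangle-\varepsilon_{k_j}$. Among distributions $p$ on pairs $(j,s)$ with $j$ active, let $p_t$ maximize
$$\mathbb E_pB_t+\frac1\gamma\sum_a\log\bar p(a),\qquad\text{where }\bar p=\mathbb E_p[s].$$
3. Draw $(j_t,s_t)\sim p_t$, play $s_t$, and give the feedback to all predictors.
4. Let $j=j_t$ and $y_t=\langle U_t^j-r_t,s_t\rangle$. Add $y_t-\varepsilon_{k_j}$ to $D_j$. If now $D_j>c_{k_j}$, increase $k_j$ by one and reset $D_j=0$.
5. Suppose this was the $i$-th draw of $j$. Retire $j$ if $k_j>\bar k$ or $y_t>\theta_i$.

When $J=1$, we omit the updates in steps 4 and 5, which gives SquareCB.Comb. Given linear optimization over $\mathcal S$, step 2 can be solved to sufficient accuracy in polynomial time (Appendix A.3).

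**Predictors for a finite class.** We split $\mathcal F$ into $J$ blocks. On each block we maintain exponential weights

$$
w_t(g)\propto\exp\Big(-2\eta\sum_{i<t}\|g_i-r_i\|_{s_i}^2\Big).\tag{3}
$$

Let $\mu_t(a)$ and $V_t(a)$ be the mean and variance of $g_t(a)$ under $g\sim w_t$. The block predicts

$$
U_t(a)=\min\{1,\ \mu_t(a)+\kappa V_t(a)\}.\tag{4}
$$

Appendix B specifies $J$, $\eta$ and $\kappa$, and adds an elimination step in one regime.

### 4.1 Regret Analysis of BidCB.Comb

**Theorem 1 (Total regret bound).** Under Assumptions 1 and 2 with $|\mathcal F|\le N$, the algorithm of Appendix B.2 satisfies $\mathbb E[\mathrm{Regret}(T)]\lesssim\rho$ on every action set.

Taking $b=m$ recovers the setting of Qin and Zhang.

**Corollary 2.** Under Assumption 1 alone, with $|\mathcal F|\le N$,
$$\mathbb E[\mathrm{Regret}(T)]\lesssim\min\Big\{mT,\sqrt{mAT\log(1+mN/A)}\Big\}.$$

This is never worse than their bound, and it is smaller by a factor $\sqrt{\log K}$ when $N\asymp K$. The improvement is also available with black-box regression oracles.

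**Theorem 3 (A list of oracles).** Let Assumptions 1 and 2 hold, and take $J\le T$ online regression oracles as the predictors. Suppose that one fixed but unknown oracle $j^\star$ almost surely satisfies
$$\sum_t\big(\|U_t^{j^\star}-r_t\|_{s_t}^2-\|f_t^\star-r_t\|_{s_t}^2\big)\le\mathrm{Reg}$$
for a known $\mathrm{Reg}\ge0$. With $\mathcal E=2(\mathrm{Reg}+b)$ and $Q=0$,
$$\mathbb E[\mathrm{Regret}(T)]\lesssim\sqrt{(A+mJ)\,T\,(\mathrm{Reg}+b)}+mJ.$$

The main theorem of Qin and Zhang gives $\sqrt{AT\,\mathrm{Reg}}$ for a single oracle. When $\mathrm{Reg}\ge b$, Theorem 3 keeps that rate with up to $\lceil A/m\rceil$ oracles, all but one of which may be arbitrary.

For $K<\min\{N,T\}$, split $\mathcal F$ evenly into $\lceil K\rceil$ blocks. Run on each block $\mathcal G$ the batch oracle that they assume, whose regret is $O(m\log|\mathcal G|)$. Theorem 3 then gives the bound of Corollary 2.

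Our third result concerns action sets with *nonpositively correlated sampling*. This means that every $\bar p\in\mathrm{conv}(\mathcal S)$ is the mean of a random $s\in\mathcal S$ satisfying

$$
\mathbb E[s(a)s(a')]\le\bar p(a)\bar p(a')\qquad\text{for all }a\ne a'.\tag{5}
$$

Dependent rounding provides such a sample for $m$-sets (Gandhi et al., 2006). Swap rounding provides one for the bases of any matroid (Chekuri et al., 2010).

**Theorem 4 (Matroids).** Let Assumptions 1 and 2 hold with $|\mathcal F|\le N$. Run SquareCB.Comb with a sampler satisfying (5) and with $\gamma=\sqrt{AT/(b\log N)}$. As the prediction $U_t(a)$, use a median of $g_t(a)$ under the weights (3) on $\mathcal F$, with $\eta=1/(2b)$. Then
$$\mathbb E[\mathrm{Regret}(T)]\le8\sqrt{bAT\log N}+6m\log N.$$

For recommending $m$ out of $A$ items with independent rewards, this removes $\sqrt m$ from the leading term for every $N$ and $T$.

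The predictors in Theorems 1 and 4 enumerate $\mathcal F$, as does the exponential-weights oracle behind the earlier finite-class bound. Theorem 3 accesses $\mathcal F$ only through the oracles.

### 4.2 Proof sketch of Theorem 1

The analysis treats the two directions of prediction error differently. Underestimation can hide the best action, so its cost is amplified by $\gamma$. Overestimation is paid for only on the action actually played. The following definition therefore allows extra overestimation.

**Definition.** A predictor $(U_t)$ is *$(\mathcal E,Q)$-accurate* if there are random variables $z_t\ge0$ whose sum $Z$ satisfies $\mathbb Ee^Z\le e$, and

$$
\|(f_t^\star-U_t)_+\|_{s_t}^2\le\mathcal Ez_t,\qquad\langle U_t-f_t^\star,s_t\rangle\le\sqrt{m\mathcal Ez_t}+Qz_t.\tag{6}
$$

Lemma 7 shows that one accurate predictor suffices. Each predictor can accumulate debt of order only $\sigma\sqrt{T/J}$, apart from lower-order terms. For $J\lesssim K$, the total is comparable to the cost of exploration. The learner thus pays for the logarithm of the block size in place of $\log N$.

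Lemma 9 shows that (4) is accurate with $\mathcal E\asymp\eta^{-1}\log n$ on a block of size $n$, for every $\eta\le1/(2b)$. This allows learning rates above the usual order $1/m$. The price is that $Q$ grows exponentially in $\eta m$, which limits $\eta m$ to a logarithm and produces $\Lambda$ in (1). For small classes, we instead spend at most $N$ rounds removing large disagreements, which permits $\eta\asymp1/b$.

## 5 Lower Bound

**Theorem 5.** For all $A,N\ge2$, $T\ge1$ and $1\le b\le m\le A$, there are an action set and a class of at most $N$ functions with the following property. Every algorithm has $\mathbb E[\mathrm{Regret}(T)]\gtrsim\rho$ in some environment satisfying Assumptions 1 and 2. For $b=1$, the arm rewards in this environment are conditionally independent.

The proof, in Appendix C, uses disjoint paths as actions, following Kveton et al. (2015) and Qin and Zhang (2026). For the noise term, the environment chooses each context so that the posterior mass is spread evenly over the paths. For the search term, it hides a rewarding path at a rare context. The first construction uses adaptive contexts, and we do not claim its exact logarithmic factor for i.i.d. contexts.

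**Proposition 6.** Let $K\ge2$ be an integer and $N\ge K^{2m}$. Consider the partition matroid whose actions take one arm from each of $m$ groups of $K$ arms. For some class of at most $N$ functions, every algorithm has worst-case expected regret
$$\gtrsim\min\{mT,\sqrt{AT\log N}+m\log N\}$$
under independent rewards.

**Minimax optimality.** Theorems 1 and 5 identify $\rho$ as the minimax rate, and Proposition 6 shows that both terms in Theorem 4 are needed when $b=1$. The answer to the conjecture of Qin and Zhang has three parts:

- If $T\ge mN(1+N/K)$, the rate under independence is $\sqrt{AT\log(1+N/K)}$. This is a factor $\sqrt m$ below the general rate.
- If $N\ge\sqrt{KT}$, the rate is at least of order $\min\{mT,\sqrt{mAT\log N/\Lambda}\}$. On general action sets, independence then saves at most a logarithmic factor.
- On matroids, independence removes $\sqrt m$ from the leading term regardless of the class size.

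## Appendix A: Regret Guarantees of BidCB.Comb

### A.1 One accurate predictor suffices

**Lemma 7.** If a fixed predictor $j^\star$ is $(\mathcal E,Q)$-accurate, then
$$\mathbb E[\mathrm{Regret}(T)]\lesssim\sqrt{AT\mathcal E}+\sqrt{mJT(\mathcal E+b)}+J(m+Q\ell^2).$$
For $J=1$, the bound is $2\sqrt{AT\mathcal E}+Q$. Both bounds also hold if the game may stop early, provided the decision to stop is made before the learner's draw.

*Proof.* All sums run over the rounds actually played, and levels are those at the start of the round. By Jensen's inequality, $\mathbb EZ\le1$. By Markov's inequality, $\mathbb P(Z>u)\le e^{1-u}$.

**Step 1: one round.** The derivative of the objective at $p_t$ toward any point mass is nonpositive. Hence, for every active $j$ and every $s$,

$$
B_t(j,s)+\frac1\gamma\sum_{a\in s}\frac1{\bar p_t(a)}\le\mathbb E_{p_t}B_t+\frac A\gamma.\tag{7}
$$

Suppose $j^\star$ is active, and put $h=(f_t^\star-U_t^{j^\star})_+$. Then
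$$\langle f_t^\star,s_t^\star\rangle\le B_t(j^\star,s_t^\star)+\varepsilon_{k_{j^\star}}+\langle h,s_t^\star\rangle.$$
By AM–GM, $h(a)\le\frac1{\gamma\bar p_t(a)}+\frac\gamma4\bar p_t(a)h(a)^2$. Apply (7) and subtract $\mathbb E_t\langle r_t,s_t\rangle$ to obtain

$$
\mathbb E_t\langle f_t^\star,s_t^\star-s_t\rangle\le\frac A\gamma+\frac\gamma4\mathbb E_t\|h\|_{s_t}^2+\varepsilon_{k_{j^\star}}+\mathbb E_t\big[y_t-\varepsilon_{k_{j_t}}\big].\tag{8}
$$

We sum (8) over the rounds that begin with $j^\star$ active. By (6), the first two terms contribute at most $AT/\gamma+\gamma\mathcal E/4=\sqrt{AT\mathcal E}$ in expectation.

If $J=1$, the penalties cancel. By (6) and Cauchy–Schwarz,
$$\mathbb E\sum_ty_t\le\mathbb E\big[\sqrt{m\mathcal ETZ}+QZ\big]\le\sqrt{AT\mathcal E}+Q,$$
which proves that case. Assume now that $J\ge2$.

**Step 2: total debt.** Suppose predictor $j$ is drawn $T_j$ times in the rounds under consideration. Its last draw contributes at most $m$ to $\sum_t(y_t-\varepsilon_{k_{j_t}})$.

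No earlier draw retired it, so each earlier draw has $y_t\le\theta_{T_j+1}$. The earlier draws at level $k$ contribute at most $c_k+\theta_{T_j+1}$ in total, because the debt was at most $c_k$ before the last of them.

There are $\bar k+1\le2^{\bar k}\le2\ell$ levels, and $\sum_{k\le\bar k}c_k\le2\sigma\sqrt\tau+4\ell Q$. By concavity,
$$\sum_j\theta_{T_j+1}\le J\theta_{\tau+1}\le4J(\sigma+Q)\ell.$$
Since $\ell^2\lesssim\sqrt\tau$, on every sample path
$$\sum_t(y_t-\varepsilon_{k_{j_t}})\lesssim\sigma\sqrt{JT}+J(m+Q\ell^2).$$

**Step 3: the penalty of $j^\star$.** Put $\zeta_t=-\langle\xi_t,s_t\rangle$. Conditionally on the past, $x_t$ and $(j_t,s_t)$, we have $\mathbb Ee^{\alpha\zeta_t}\le e^{\alpha^2\sigma^2/8}$ for all $\alpha$. When $j_t=j^\star$, (6) gives

$$
y_t\le\sigma\sqrt{z_t}+Qz_t+\zeta_t.\tag{9}
$$

By AM–GM,
$$y_t-\varepsilon_k\le\Big(\frac{\sigma^2}{2\varepsilon_k}+Q\Big)z_t+\Big(\zeta_t-\frac{\varepsilon_k}2\Big).$$

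Let $M_k$ be the sum of $\zeta_t-\varepsilon_k/2$ over the draws of $j^\star$ at level $k$. With $\alpha=4\varepsilon_k/\sigma^2$, iterated conditioning gives $\mathbb Ee^{\alpha M_k}\le1$.

If $j^\star$ advances past level $k$ and $Z\le2^k$, then
$$M_k>c_k-2^k\Big(\frac{\sigma^2}{2\varepsilon_k}+Q\Big)=2^{-k-1}\sigma\sqrt\tau=\frac{2^{k+1}}\alpha.$$
Therefore

$$
\mathbb P(j^\star\text{ advances past level }k)\le e^{1-2^k}+e^{-2^{k+1}}\le4e^{-2^k}.\tag{10}
$$

The expected largest penalty of $j^\star$ is thus at most $\varepsilon_0+\sum_{k\ge0}4e^{-2^k}\varepsilon_{k+1}\lesssim\sigma/\sqrt\tau$. So the third term of (8) contributes $O(\sigma\sqrt{JT})$.

**Step 4: retirement of $j^\star$.** By (10), $j^\star$ passes level $\bar k$ with probability at most $4e^{-\ell}$.

If $Z\le\ell$ and its $i$-th draw has $y_t>\theta_i$, then (9) forces $\zeta_t>\sigma\log(ei\tau)$. The latter event has probability at most $(ei\tau)^{-2}$. Summing over $i$ and adding $\mathbb P(Z>\ell)\le1/\tau$ shows that $j^\star$ is retired with probability $O(1/\tau)$.

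The rounds after its retirement therefore cost $O(mT/\tau)=O(mJ)$ in expectation. Adding the four contributions proves the lemma. ∎

### A.2 Proof of Theorem 3

Let $u_t$ equal $U_t^{j^\star}-f_t^\star$ on $s_t$ and zero elsewhere. Put $D=\sum_t\|u_t\|_2^2$ and $M=\sum_t\langle u_t,\xi_t\rangle$.

The oracle guarantee says that $D-2M\le\mathrm{Reg}$. Assumption 2 and iterated conditioning give $\mathbb E\exp(2M/b-D/(2b))\le1$. Together these imply $\mathbb Ee^{D/(2b)}\le e^{\mathrm{Reg}/b}$.

By Jensen's inequality with exponent $2b/\mathcal E\le1$, we get $\mathbb Ee^{D/\mathcal E}\le e$. So $j^\star$ is $(\mathcal E,0)$-accurate with $z_t=\|u_t\|_2^2/\mathcal E$, and Lemma 7 applies. ∎

### A.3 Computational cost

Lemma 7 uses $p_t$ only through (7), and replacing $A$ by $2A$ there changes only constants. A standard Frank–Wolfe iteration achieves this weaker inequality.

Ignore predictors whose penalty exceeds the smallest active penalty by more than $m$, since their bids are dominated. The remaining bids differ by at most $2m$. Let $\Phi(p)=\gamma\mathbb E_pB_t+\sum_a\log\bar p(a)$. Start from a uniform mixture of $A$ pairs whose actions cover all arms. Then $\Phi$ is within $2\gamma m+A\log A$ of its maximum.

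At each iteration, use at most $J$ linear optimizations to find $(j,s)$ maximizing
$$g=\gamma\big(B_t(j,s)-\mathbb E_pB_t\big)+C-A,\qquad C=\sum_{a\in s}1/\bar p(a).$$
If $g\le A$, the required inequality holds and we stop. Otherwise $C+A\le g+2A+2\gamma m\le(3+2\gamma)g$.

Since $\log(1+x)\ge x-x^2$ for $x\ge-1/2$, moving a fraction $\alpha\le1/2$ of the mass to $(j,s)$ raises $\Phi$ by at least $\alpha g-\alpha^2(C+A)^2$. Choosing $\alpha=1/(2g(3+2\gamma)^2)$ gains at least $1/(4(3+2\gamma)^2)$. Hence $O((1+\gamma)^2(\gamma m+A\log A))$ iterations suffice.

## Appendix B: Finite Function Classes

### B.1 Lemmas about exponential weights

Consider a block of at most $n$ functions that contains $f^\star$, where $n\ge2$. Use the weights (3) with $0<\eta\le1/(2b)$. Functions other than $f^\star$ may be deleted between rounds, and the game may stop early as in Lemma 7. Define
$$G_t=-\log\mathbb E_{g\sim w_t}\exp\big(-\eta\|g_t-f_t^\star\|_{s_t}^2\big)\ge0.$$
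The first lemma is a standard potential argument; compare Zhang (2022).

**Lemma 8.** $\mathbb E\exp(\sum_tG_t)\le n$.

*Proof.* Fix $g$ and let $d=\|g_t-f_t^\star\|_{s_t}^2$. By Assumption 2,
$$\mathbb E_t\Big[e^{-2\eta(\|g_t-r_t\|_{s_t}^2-\|f_t^\star-r_t\|_{s_t}^2)}\,\Big|\,s_t\Big]\le e^{-2\eta d+2b\eta^2d}\le e^{-\eta d}.$$
The update multiplies $1/w_t(f^\star)$ by the $w_t$-average of the exponential on the left. Deletions can only decrease $1/w_t(f^\star)$. Thus $\exp(\sum_{i<t}G_i)/w_t(f^\star)$ is a supermartingale with initial value at most $n$. The claim follows from $w_t(f^\star)\le1$. ∎

**Lemma 9 (Variance bonus).** Suppose $\|g_t-f_t^\star\|_{s_t}^2\le W$ for every round and every surviving $g$. Put $\lambda=\eta W$ and $\kappa=e^\lambda\sqrt{m\eta}$. Then the predictor (4) is $(\mathcal E,Q)$-accurate with
$$\mathcal E=\frac{4\log n}\eta,\qquad Q=4e^{2\lambda}\sqrt{m/\eta}\,\log n.$$

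*Proof.* Take $z_t=G_t/(2\log n)$. Since $2\log n\ge1$, Lemma 8 and Jensen's inequality give $\mathbb Ee^Z\le e$. It remains to verify (6).

Drop the index $t$ and write $d(g)=\|g-f^\star\|_s^2$. Note that $0\le G\le\lambda$. Define the probability distribution $\nu(g)=w(g)e^{G-\eta d(g)}$ and its mean $\mu'=\mathbb E_\nu g$. Since $0\le\mathrm{KL}(\nu\|w)=G-\eta\mathbb E_\nu d$, convexity gives
$$\|\mu'-f^\star\|_s^2\le G/\eta.$$

Since $\nu/w\le e^G$,
$$\chi:=\mathbb E_w(\nu/w-1)^2\le e^G-1\le e^\lambda\min\{1,G\}\le e^\lambda\sqrt G.$$
For each arm, Cauchy–Schwarz and AM–GM give
$$|\mu'(a)-\mu(a)|=\big|\mathbb E_w[(\nu/w-1)(g(a)-\mu(a))]\big|\le\sqrt{\chi V(a)}\le\kappa V(a)+\frac\chi{4\kappa}.$$

Set $v(a)=|\mu'(a)-f^\star(a)|+\chi/(4\kappa)$. Then $|\mu-f^\star|\le\kappa V+v$ coordinatewise, and
$$\|v\|_s\le\sqrt{G/\eta}+\frac{\sqrt m\,\chi}{4\kappa}\le\frac54\sqrt{G/\eta}\le\sqrt{\mathcal Ez}.$$
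As $f^\star\le1$, we have $(f^\star-U)_+\le v$. This proves the first part of (6).

For the second part, note that $U-f^\star\le v+2\kappa V$. Using $1-e^{-x}\ge x/(1+x)$,
$$G\ge1-e^{-G}=\mathbb E_w[1-e^{-\eta d}]\ge\frac{\eta\,\mathbb E_wd}{1+\lambda}\ge\eta e^{-\lambda}\langle V,s\rangle.$$
Hence $\langle U-f^\star,s\rangle\le\sqrt m\|v\|_s+2\kappa e^\lambda G/\eta\le\sqrt{m\mathcal Ez}+Qz$. ∎

### B.2 Proof of Theorem 1

Repeating functions if necessary, assume $|\mathcal F|=N$. Every algorithm has regret at most $mT$. If $T\le\min\{K,N\}$, then $H\gtrsim T$ by (2), so any algorithm suffices. Assume $T>\min\{K,N\}$, and put $L=\log(1+N/K)$. We show that the regret is $O(\sqrt{bATL}+mH)$.

In Cases 2–4 we have $N>K$ and hence $T>K$. There we split $\mathcal F$ evenly into $J$ blocks of size at most $n$, and take $\kappa$, $\mathcal E$ and $Q$ from Lemma 9. In each of these cases, $J\le T$, $mJ\le2A$ and $\log n\lesssim L$.

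**Case 1: $N\le K$.** Use the $J=N$ functions themselves as predictors, with $\mathcal E=bN/K$ and $Q=0$. The predictor $f^\star$ is accurate with $z_t=0$. Lemma 7 gives regret $O(\sqrt{bmNT}+mN)$. This suffices because $AL\asymp mN$ and $H\asymp N$.

**Case 2: $K<N\le\sqrt{KT}$.** Take
$$J=\lceil K\rceil,\qquad n=\lceil N/K\rceil,\qquad W=2b\ell,\qquad\eta=1/(32b).$$

After seeing $x_t$, check whether some block has two surviving functions $f,g$ and some action $s$ has $\|f_t-g_t\|_s^2>W$. This takes one linear optimization per pair. If so, play $s$ and delete whichever of $f,g$ has the larger square loss, breaking ties arbitrarily. Such a test round is hidden from Algorithm 1 and its predictors. All other rounds are passed to Algorithm 1.

There are at most $N$ test rounds, costing at most $mN$. The function $f^\star$ takes part in fewer than $n$ of them. To lose against $g$ at squared distance $d>W$, it needs
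$$\sum_{a\in s}(g_t(a)-f_t^\star(a))\,\xi_t(a)\ge d/2,$$
which has conditional probability at most $e^{-d/(2b)}\le1/\tau$. So the rounds after a deletion of $f^\star$ cost at most $mTn/\tau=mJn\le4mN$ in expectation.

Until such a deletion, the rounds passed to Algorithm 1 satisfy the hypothesis of Lemma 9 with $\lambda=\ell/16$. Since $N/K\le\sqrt{2\tau}$, we have $\log n\lesssim\ell$. Therefore $\mathcal E\lesssim bL$ and
$$JQ\ell^2\lesssim J\sqrt{mb}\,\tau^{1/8}\ell^3\lesssim J\sqrt{mb\tau}\lesssim\sqrt{bAT}.$$
Apply Lemma 7 to these rounds, stopping if $f^\star$ is deleted. The total regret is $O(\sqrt{bATL}+mN)$, and $H\asymp N$ by (2).

**Case 3: $\max\{K,\sqrt{KT}\}<N\le K^2$.** Take
$$J=\lceil K^2/N\rceil,\qquad n=\lceil(N/K)^2\rceil,\qquad W=m,\qquad\eta=\min\Big\{\frac1{2b},\frac\ell{16m}\Big\}.$$
Here $\tau\ge N/(2K)$, so $\log n\lesssim\ell$. Also $\lambda\le\ell/16$ and $1/\eta\le16m$. Hence
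$$\mathcal E\lesssim(b+m/\ell)\log n\lesssim bL+m,\qquad JQ\ell^2\lesssim mJ\tau^{1/8}\ell^3\lesssim m\sqrt{KT}.$$
Lemma 7 gives regret $O(\sqrt{bATL}+m\sqrt{KT})$, and $\sqrt{KT}\lesssim H$ by (2).

**Case 4: $N>\max\{K^2,\sqrt{KT}\}$.** Put $u=KT/\log N$. By (2), $H\asymp\sqrt{u/\Lambda}\,\log N$. If $u<1$, then $H\gtrsim T$ and any algorithm suffices. Otherwise take
$$J=1,\qquad n=N,\qquad W=m,\qquad\eta=\min\Big\{\frac1{2b},\frac\Lambda{16m}\Big\}.$$
Then $\mathcal E\lesssim bL+m\log N/\Lambda$, and
$$Q\lesssim m(e+u)^{1/8}\log N\lesssim m\sqrt{u/\Lambda}\,\log N\lesssim mH.$$
The $J=1$ bound of Lemma 7 completes the proof. ∎

### B.3 Proof of Corollary 2

Take $b=m$ in Theorem 1. It suffices to show $\min\{T,H\}\lesssim\sqrt{KTL}$.

If $N\le K$, then $\min\{T,N\}\le\sqrt{NT}\lesssim\sqrt{KTL}$. Suppose $N>K$, so that $L\ge\log2$.

- If $T\le K$, then $T\le\sqrt{KT}$.
- If $N\ge K^2$, then $H\le\sqrt{KT\log N}\le\sqrt{2KTL}$.
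- Otherwise $KT>N$. Then $\Lambda\ge\log(e+N/\log N)\gtrsim\log N$, and so $H\lesssim\sqrt{KT}$. ∎

### B.4 Proof of Theorem 4

Fix a round. Put $h=|U_t-f_t^\star|$ and $u=\eta\|h\|_{\bar p_t}^2$. By (7) and the AM–GM step used for (8),
$$\langle U_t,s_t^\star-\bar p_t\rangle+\langle h,s_t^\star\rangle\le\frac A\gamma+\frac\gamma4\|h\|_{\bar p_t}^2.$$
Also $\langle h,\bar p_t\rangle\le m/\gamma+\frac\gamma4\|h\|_{\bar p_t}^2$. So the expected regret of the round is at most $2A/\gamma+\gamma bu$. It is also at most $m$, and therefore

$$
\mathbb E_t\langle f_t^\star,s_t^\star-s_t\rangle\le\frac{2A}\gamma+(m+\gamma b)\min\{1,u\}.\tag{11}
$$

We next bound $\min\{1,u\}$ in terms of $G_t$. Let $X=\eta\|h\|_{s_t}^2$ and
$$Y(g)=\eta\sum_{a\in s_t}h(a)^2\,\mathbf 1\{|g_t(a)-f_t^\star(a)|\ge h(a)\}.$$
Then $0\le Y(g)\le\min\{X,\eta\|g_t-f_t^\star\|_{s_t}^2\}$. Because $U_t(a)$ is a median, each indicator equals one with $w_t$-probability at least $1/2$. Thus $\mathbb E_{w_t}Y\ge X/2$.

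By concavity, $1-e^{-y}$ lies above its chord on $[0,X]$. This gives
$$G_t\ge\mathbb E_{w_t}[1-e^{-Y}]\ge\frac{1-e^{-X}}2\ge\frac X{2(1+X)}.$$

Now average over $s_t$. We have $\mathbb E_tX=u$. By (5) and $\eta h(a)^2\le1$, we also have $\mathbb E_tX^2\le u+u^2$. For $u>0$, Cauchy–Schwarz yields
$$\mathbb E_t\frac X{1+X}\ge\frac{u^2}{\mathbb E_t[X(1+X)]}\ge\frac u{2+u}\ge\frac{\min\{1,u\}}3.$$
Thus $\min\{1,u\}\le6\mathbb E_tG_t$, which also holds when $u=0$.

Lemma 8 and Jensen's inequality give $\mathbb E\sum_tG_t\le\log N$. Summing (11) bounds the regret by $2AT/\gamma+6(m+\gamma b)\log N$. Substituting $\gamma$ proves the theorem. ∎

## Appendix C: Lower Bounds for the CCSB Problem

Changing the parameters by constant factors, we may assume that $K\ge2$, $b$ and $q=m/b$ are integers. To do so, replace $m$ by $\min\{m,\lfloor A/2\rfloor\}$ and $b$ by $\min\{\lfloor b\rfloor,m\}$. Then round $m$ down to a multiple of $b$, and round $A/m$ down.

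The actions are $K$ disjoint *paths* of $m$ arms each. Leftover arms become singleton actions of reward zero, which we may assume are never played. Theorem 5 follows by taking the larger of the next two bounds. Both hold on average over a uniformly random $f^\star$ in the class.

### C.1 The noise term

**Lemma 10.** There is a class of at most $N$ functions on which every algorithm has average regret $\gtrsim\min\{mT,\sqrt{bAT\log(1+N/K)}\}$.

*Proof.* Suppose first that $N\ge128$. Let $k=\min\{K,\lfloor N/64\rfloor\}\ge2$.

**The construction.** A context is a map $x:[N]\to\{0,1,\dots,k\}$. For $j\in[N]$, define
$$f^j(x,a)=\tfrac12+\Delta\,\mathbf 1\{a\text{ lies on path }x(j)\},\qquad\Delta^2=\min\Big\{\frac1{16},\frac{k\log(N/(4k))}{32qT}\Big\},$$
where the value $0$ refers to no path. Each path is cut into $q$ groups of $b$ arms. The arms of a group share one Bernoulli reward, and different groups are independent. Thus Assumption 2 holds, with independent arms when $b=1$.

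Draw the true index $I$ uniformly from $[N]$. Let $\pi_t$ be its posterior given the observations before round $t$. Call $j$ *light* if $\pi_t(j)\le1/(4k)$, and let $\omega_t$ be the total mass of the light indices.

The environment sets $x_t(j)=0$ for indices that are not light. It assigns the light indices one at a time, each to whichever of the first $k$ paths currently has the least mass. Every path then has mass at most

$$
\frac{\omega_t}k+\frac1{4k}\le\frac2k.\tag{12}
$$

The context is a function of the observed history, so it reveals nothing further about $I$.

**Information.** Let $\mathbb P$ be the joint law of $I$ and the observed history. Let $\mathbb P_0$ be their law when all reward means are $1/2$ and the context rule is unchanged. Under $\mathbb P_0$, the index $I$ is independent of the history.

The two observation laws differ only when the learner plays path $x_t(I)$. By (12), this has $\mathbb P$-probability at most $2/k$ in each round. Since $\mathrm{KL}(\mathrm{Ber}(\frac12+\Delta)\|\mathrm{Ber}(\frac12))\le4\Delta^2$, the chain rule gives
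$$\mathrm{KL}(\mathbb P\|\mathbb P_0)\le\frac{8q\Delta^2T}k\le\frac14\log\frac N{4k}.$$

At most $4k$ indices fail to be light in round $t$. So the event that $I$ is not light has $\mathbb P_0$-probability at most $4k/N$. Its $\mathbb P$-probability is $1-\mathbb E\omega_t$. Data processing therefore gives
$$(1-\mathbb E\omega_t)\log\frac N{4k}-\log2\le\frac14\log\frac N{4k}.$$
As $N/(4k)\ge16$, we conclude that $\mathbb E\omega_t\ge1/2$.

**Regret.** The learner loses $m\Delta$ whenever $I$ is light and path $x_t(I)$ is not played. By (12), this has probability at least
$$(1-1/k)\,\mathbb E\omega_t-1/(4k)\ge1/8.$$
The regret is thus at least $m\Delta T/8$. Since $k\log(N/(4k))\gtrsim K\log(1+N/K)$, the claim follows.

For $N<128$, keep two functions and one context assigning them to different paths, and take $\Delta^2=1/(32qT)$. The divergence is then at most $1/8$. By Pinsker's inequality, the better path is played with probability at most $3/4$ in each round. The regret is at least $m\Delta T/4\gtrsim\sqrt{bmT}$, which suffices because $A\log(1+N/K)\le128m$. ∎

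### C.2 The search term

**Lemma 11.** There is a class of at most $N$ functions on which every algorithm has average regret $\gtrsim m\min\{T,H\}$, with deterministic rewards.

*Proof.* **One phase.** Fix an integer $P\ge2$. One path is safe and always pays $1/2$ per arm. Take $\lceil P/(K-1)\rceil$ fresh contexts and show each of them $P$ times. This takes at most $P+2P^2/K$ rounds.

Designate $P$ pairs of a context and a non-safe path as *cells*. One uniformly random cell is hidden and pays $1$ per arm. All other non-safe choices pay $0$.

Fix the learner's randomness and its history before the phase. List the cells in the order in which it would first try them if all cells paid $0$. The real run agrees with this run until the hidden cell is tried.

With probability at least $1/2$, the hidden cell is not among the first $\lfloor P/2\rfloor$ entries of the list. On that event there are two possibilities.

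- The list has at least $\lfloor P/2\rfloor$ entries. The learner then tries that many empty cells and loses at least $m/2$ on each.
- The list is shorter. The learner then never finds the hidden cell and loses at least $m/2$ in each of the $P$ rounds showing its context.

The expected regret of the phase is therefore at least $m\lfloor P/2\rfloor/4\ge mP/12$. Running $d$ phases with independent hidden cells uses $P^d$ functions and forces regret $mdP/12$. Any remaining rounds show a context on which all rewards are zero.

**Choice of parameters.** Let $R=\min\{T,H\}$ and $d=\max\{1,\lfloor\log N/\Lambda\rfloor\}$. Then $d\ge\log N/(2\Lambda)$, and so $R^2\le2KTd$.

Suppose $R\ge8d$, and take $P=\lfloor R/(4d)\rfloor\ge2$. Then $dP\ge R/8$. The phases fit within the horizon, because
$$dP+\frac{2dP^2}K\le\frac R4+\frac{R^2}{8dK}\le\frac T2.$$
If $d=1$, the class has $P\le N$ functions. If $d\ge2$, then
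$$P^2\le\frac{KT}{8d}\le\frac{\Lambda KT}{4\log N}\le\Lambda e^\Lambda\le e^{2\Lambda},$$
so $P^d\le e^{\Lambda d}\le N$. In both cases the regret is at least $mR/96$.

Suppose instead that $R<8d$. Put $d'=\lceil R/8\rceil\le\min\{d,T\}$. In each of $d'$ rounds, show a fresh context at which an independent hidden bit decides which of two paths pays $1$ per arm. All other paths pay $0$. This uses $2^{d'}\le N$ functions and forces regret $md'/2\ge mR/16$. ∎

### C.3 Proof of Proposition 6

In each of the $m$ groups, run an independent copy of the construction of Lemma 10 with action size one and at most $N'=\lfloor N^{1/m}\rfloor\ge K^2$ functions. The context is the tuple of the $m$ contexts, and the product class has at most $N$ functions.

A learner for one group could simulate all the other groups, so Lemma 10 applies to each group separately. Since $\log(1+N'/K)\gtrsim(\log N)/m$, the total regret is at least of order
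$$m\min\{T,\sqrt{KT\log N/m}\}=\min\{mT,\sqrt{AT\log N}\}.$$

Alternatively, for $\min\{T,\lfloor\log_2N\rfloor\}$ rounds, show a fresh context at which one hidden bit decides whether the first or the second arm of every group pays $1$. All other arms pay $0$. This forces regret of order $m\min\{T,\log N\}$. Taking the harder of the two classes proves the proposition. ∎
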